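# Maintained quantities and the limits of asynchronous primal-dual coordinate updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wu, Xu, Yan and Yin showed that coordinate updates of the Condat–Vũ operator can be made cheap by maintaining $Ax$ in memory, and that they converge under bounded delays. We show that these two results cannot be combined if $Ax$ is refreshed entry by entry without a lock.

Coordinates are sampled uniformly and independently of the values read. For every relaxation parameter in $(0,1]$, we construct an invertible linear system on which a delay of one causes almost sure exponential divergence, for all admissible proximal parameters. For $m\times m$ systems with $m$ a power of four, condition number $K$ and delay $\tau$, the largest safe relaxation has order $\min\{1,\sqrt m/(\tau K)\}$. The leading constant tends to $8$ as $K\to\infty$ and then $m,\tau\to\infty$. We also determine which fixed latency patterns allow one relaxation parameter for all invertible systems.

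Finally, for separable convex problems with linear constraints, a modified scheme that maintains two numbers per row converges with a relaxation independent of $K$.

## 1. Introduction

A coordinate update is often cheap only because some quantity is kept in memory and refreshed after each step. Peng, Wu, Xu, Yan and Yin [10] built this observation into their definition of a *coordinate friendly* (CF) operator. One of their main examples is the Condat–Vũ operator for
$$\operatorname*{minimize}_x\ f(x)+g(x)+h(Ax),\qquad A\in\mathbb R^{p\times m}.$$
Let $z=(x,s)$ collect the $N=m+p$ primal and dual coordinates. An agent reads $\hat z=(\hat x,\hat s)$ and a value $\hat y$ of $Ax$, which define
$$\bar s=\mathbf{prox}_{\gamma h^*}(\hat s+\gamma\hat y),\qquad 
\bar x=\mathbf{prox}_{\eta g}\big(\hat x-\eta(\nabla f(\hat x)+A^\top(2\bar s-\hat s))\big).$$
It then adds $\theta(\bar z-\hat z)_i$ to one random coordinate $z_i$. We call $\theta$ the *relaxation parameter*; it is $\eta_k$ in [10].

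Two facts are proved in [10]. First, for separable $g,h^*$, a CF gradient and $p=O(m)$, the operator is CF if $Ax$ is maintained (Proposition 1 there). Second, suppose $\hat y=A\hat x$, the delays are at most $\tau$, and the sampling is uniform. Then, for suitable $\eta,\gamma$, the iterates converge almost surely if
$$\theta<\frac1{\kappa+2\tau\sqrt{\kappa/N}}\tag{1}$$
(Theorems 1 and 2 there). Here $\kappa$ is the condition number of the Condat–Vũ metric. For $\eta=\gamma$ it equals $(1+\eta\|A\|)/(1-\eta\|A\|)$, so small singular values of $A$ play no role.

When several agents share the maintained product, a reader can see part of another agent's column update. Then $\hat y$ need not be the image of any delayed copy of $x$. This paper asks how much of (1) survives. The answer is negative already for linear equations, and we quantify the loss. The theorems of [10] are not contradicted: our examples show that their hypothesis $\hat y=A\hat x$ cannot be dropped.

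In §2 we define the memory model. §3 gives the divergent examples, §4 the matching convergence results, and §5 a modified scheme. The longer proofs are in the appendices.

Throughout, coordinates are scalars, $\theta\in(0,1]$, and $\tau\ge1$. We write $|A|$ for the entrywise absolute value and $\circ$ for the entrywise product. We let $P=\mathbf 1\mathbf 1^\top/m$ and $\Pi=I-P$. The parameters $\eta,\gamma>0$ are *admissible* if $\eta\gamma\|A\|^2\le1$.

### 1.1. Async-Parallel Frameworks

**Delayed variables.** The analysis in [10] follows ARock [11], where the operator is evaluated at a vector of delayed coordinates. Xu [14] treats a primal-dual method for linear constraints with delayed gradients of $f$. Sun, Hannah and Yin [13] analyze coordinate descent without independence between delays and indices, and note that enforcing this independence conflicts with caching.

**Maintained quantities.** Our memory model is that of PASSCoDe-Atomic, due to Hsieh, Yu and Dhillon [6]. They observed that a partly updated product falls outside the usual inconsistent-read model. They proved linear convergence of dual coordinate descent under an error bound and a restriction on $\tau$. That method minimizes one function and has no multiplier that accumulates read errors.

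**Negative results.** Cheung, Cole and Tao [1] bound the parallelism of coordinate descent, using reads that depend on the selected coordinate. Hendrickson and Hale [5] show, for a totally asynchronous primal-dual method, that asynchronous communication of dual variables can prevent convergence. In our examples the dual variables are current and the reads are independent of the selected coordinate. We know of no earlier lower bound for the primal-dual update in the model of [6].

### 1.2. Contributions of This Paper

For linear systems, we show that no relaxation parameter is safe for all data (Theorem 1). For small $\eta\gamma$ and a nondegenerate matrix, we give a divergence criterion in terms of one pair of singular vectors (Theorem 2).

Together with a convergence result (Theorem 3), the criterion yields the worst-case threshold when $m$ is a power of four (Corollary 1). It also classifies the fixed latency patterns (Corollary 2).

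Theorem 4 recovers a bound of the form (1) for a modified scheme, on separable problems with linear constraints. The scheme uses atomic operations on only a constant number of scalars at a time.

## 2. Maintained Quantities without a Lock

Let $\Delta^k=x^{k+1}-x^k$, with $x^k=x^0$ for $k<0$. After changing $x_i$ at step $k$, an agent adds $A_{ji}\Delta^k_i$ to cell $j$ of the stored product, for each $j$. Each addition is atomic and none is lost.

**Example 1 (one late addition).** Let $m=p=2$. Suppose that, after each update of $x_2$, the addition to cell 2 arrives one step late. Then
$$\hat y^k_1=A_{11}x_1^k+A_{12}x_2^k,\qquad \hat y^k_2=A_{21}x_1^k+A_{22}x_2^{k-1}.$$

**Definition 1 (delayed reads).** The reads have *delay at most $\tau$* if
$$\hat y^k_j=(Ax^k)_j-\sum_{d\in J_j(k)}(A\Delta^d)_j,\qquad J_j(k)\subseteq\{k-\tau,\dots,k-1\},$$
and each $\hat s_j^k$ likewise misses only increments from the last $\tau$ steps.

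**Definition 2 (latency pattern).** The reads follow the *pattern* $L=(\ell_{ji})$, with $\ell_{ji}\in\{0,\dots,\tau\}$, if
$$\hat s^k=s^k,\qquad \hat y^k_j=\sum_iA_{ji}\,x_i^{k-\ell_{ji}}.$$
The pattern is *additive* if $\ell_{ji}=\ell'_j+\ell''_i$ for some vectors $\ell',\ell''$.

Every pattern can be realized by $\tau+1$ agents taking turns.

**Assumption 1.** The index $i_k$ is uniform on $\{1,\dots,N\}$ and independent of $\mathcal F_k$, the $\sigma$-algebra generated by the earlier steps and the reads of step $k$.

This assumption, taken from [10, 11], is in force throughout. It restricts our convergence results and strengthens our counterexamples.

In §3 and §4 we solve $Ax=b$ with $A\in\mathbb R^{m\times m}$ invertible. Thus $f=g=0$, $h$ is the indicator of $\{b\}$, and $N=2m$. Each step performs one of the updates
$$x_i\leftarrow x_i-\theta\eta\,\big(A^\top(\hat s+2\gamma(\hat y-b))\big)_i,\qquad 
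s_j\leftarrow s_j+\theta\gamma(\hat y_j-b_j).\tag{2}$$
The unique solution is $z^*=(A^{-1}b,0)$. We say that (2) *diverges exponentially* if, for every $b$ and every $z^0\ne z^*$,
$$\liminf_{k\to\infty}\tfrac1k\log\|z^k-z^*\|>0\quad\text{almost surely.}$$

## 3. Divergence

We first describe the mechanism informally. Let $Av=\sigma u$ and $A^\top u=\sigma v$. In the plane of $(v^\top x,u^\top s)$, the mean iteration rotates at a speed proportional to $\sigma$ and is damped at a rate proportional to $\sigma^2$. Late additions contribute growth proportional to $\sigma\,u^\top(L\circ A)v$. Since $u^\top(L\circ A)v$ need not be small when $\sigma$ is, growth can exceed damping.

### 3.1. An Example for All Proximal Parameters

**Theorem 1.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $\theta\in(0,1]$, and
$$A=P+\varepsilon\Pi,\qquad 0<\varepsilon\le\frac{\theta}{2m^3}.$$
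Let $L=I$, so that only the diagonal additions are late, each by one step. Then (2) diverges exponentially for all admissible $\eta,\gamma$.

The proof is in Appendix B.

### 3.2. A Criterion for General Matrices

**Theorem 2.** Let $A$ be invertible and let the reads follow a pattern $L$. Let $\sigma$ be the smallest singular value of $A$, with unit singular vectors satisfying $Av=\sigma u$. Assume that

1. $\sigma$ is simple, and no two singular values differ by exactly $2\sigma$;
2. $u$ and $v$ have no zero entries;
3. $\theta\,u^\top(L\circ A)v>4m\sigma$.

Then (2) diverges exponentially whenever $\eta\gamma$ is sufficiently small.

The proof is in Appendix C. The first two conditions hold for almost every matrix.

**Example 2 (two equations).** Take the pattern of Example 1 and
$$A=\frac12\begin{bmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{bmatrix},\qquad 0<\varepsilon\le\theta/32.$$
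Here $\sigma=\varepsilon$, $u=v=(1,-1)^\top/\sqrt2$, and $u^\top(L\circ A)v=(1+\varepsilon)/4$. Hence Theorem 2 applies.

**Example 3 (Hadamard matrices).** Let $m=4^n$ with $n\geq 1$, and let $H$ be the $n$th Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. Then $H$ is symmetric and orthogonal, its entries are $\pm m^{-1/2}$, and $H\mathbf 1=\mathbf 1$. So each row has $(m+\sqrt m)/2$ positive entries.

For $K>1$, let $A=H-(1-1/K)P$. Let $\ell_{ji}=\tau$ if $H_{ji}>0$, and $\ell_{ji}=0$ otherwise. Then $\sigma=1/K$, $u=v=\mathbf 1/\sqrt m$, and the other singular values equal 1. Moreover,
$$u^\top(L\circ A)v=\tau\,\frac{m+\sqrt m}2\Big(\frac1{\sqrt m}-\frac{1-1/K}m\Big)>\frac{\tau(m-1)}{2\sqrt m}.$$
Theorem 2 therefore applies when $\theta\ge 8m^{3/2}/((m-1)\tau K)$.

## 4. Sharp Bounds on the Relaxation Parameter

Define
$$\nu=\frac{\tau}{2N}\Big(1+\frac{\|\,|A|\,\|}{\|A\|}\Big)+\sqrt{\frac\tau N}.\tag{3}$$
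Note that $\|A\|\le\|\,|A|\,\|\le\|A\|_F\le\sqrt m\,\|A\|$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $A$ be invertible with condition number $K$, and let $\eta,\gamma$ be admissible. Suppose that either

(a) the delay is at most $\tau$, and $\theta\nu K\le2-\omega$ and $\theta(1+\nu)\le c\,\omega$ for some $\omega\in(0,1]$; or

(b) the reads follow an additive pattern and $\theta(1+\nu)\le c$.

Then (2) satisfies $\sum_k\mathbb E\|z^k-z^*\|^2<\infty$. In particular, $z^k\to z^*$ almost surely.

The proof is in Appendix D.

### 4.1. Dependence on the Condition Number

Call $\theta$ *safe* for $(m,\tau,K)$ if (2) converges almost surely for all $m\times m$ systems of condition number at most $K$, all admissible $\eta,\gamma$, all starting points, and all reads with delay at most $\tau$. Let $\theta^*$ be the supremum of those $t\le1$ for which every $\theta\le t$ is safe.

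**Corollary 1.** Let $m\ge4$ be a power of four and $K>1$. Then $\theta^*$ lies between two positive absolute multiples of $\min\{1,\sqrt m/(\tau K)\}$. Furthermore,
$$\frac{8\sqrt m/\tau}{1+m^{-1/2}+\sqrt{8/\tau}}\ \le\ \liminf_{K\to\infty}K\theta^*\ \le\ \limsup_{K\to\infty}K\theta^*\ \le\ \frac{8\sqrt m/\tau}{1-1/m}.$$

*Proof.* Example 3 gives the upper bounds. For $N=2m$, (3) gives
$$\nu\le\frac{\tau}{4\sqrt m}\big(1+m^{-1/2}+\sqrt{8/\tau}\big).$$
Theorem 3(a) with $\omega=1$ gives the lower bound on the order. For the limit, fix $\omega$. If $\theta=O(1/K)$, the second condition in (a) holds for large $K$, so only the first remains. Now let $\omega\to0$. ∎

### 4.2. Safe Latency Patterns

**Corollary 2.** Fix $m\ge2$ and a pattern $L$. If $L$ is additive, one $\theta>0$ gives almost sure convergence of (2) for all invertible $A$ and all admissible $\eta,\gamma$. Otherwise, for every $\theta\in(0,1]$ there is a nonempty open set of matrices, on each of which (2) diverges exponentially for all sufficiently small $\eta\gamma$.

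*Proof.* The first claim follows from Theorem 3(b), since $\nu$ is bounded in terms of $m$ and $\tau$.

If $L$ is not additive, then $\Pi L\Pi\ne0$. Choose $B=\Pi B\Pi$ of rank $m-1$, close enough to $\Pi L\Pi$ that $\sum_{j,i}\ell_{ji}B_{ji}>0$. For small $\varepsilon>0$, the matrix $A=B+\varepsilon P$ has $\sigma=\varepsilon$ and $u=v=\mathbf 1/\sqrt m$, and
$$u^\top(L\circ A)v\ge\frac1m\sum_{j,i}\ell_{ji}B_{ji}.$$
So all three conditions of Theorem 2 hold for small $\varepsilon$. They persist under small perturbations of $A$. ∎

## 5. A Scheme That Tolerates Late Additions

In (2), an error in $\hat y$ is added to $s$ and stays there after the late addition arrives. We remove this effect by making the multiplier itself a maintained quantity. Consider the monotropic program
$$\operatorname*{minimize}_x\ g(x)=\sum_{i=1}^mg_i(x_i)\quad\text{subject to } Ax=b,\tag{4}$$
where each $g_i$ is proper, closed and convex, and $A\in\mathbb R^{p\times m}$ is any nonzero matrix. A separable term $h(Bx)$ can be put in this form with slack variables.

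Let $N=m$ and $\lambda=\theta/m$. Cell $j$ stores a pair $(\alpha_j,\beta_j)$, which is read and incremented as a unit.

**Algorithm 1.** Choose $x^0\in\operatorname{dom}g$ and $s^0$. Set $\alpha=s^0+2\gamma(Ax^0-b)$ and $\beta=\lambda\gamma(Ax^0-b)$, and start the counter at 0. Every agent repeats:

1. Select $i$, read the cells $j$ with $A_{ji}\ne0$, and form $(A^\top\hat\alpha)_i$ and $(A^\top\hat\beta)_i$.
2. In one atomic operation, read the counter $k$ and $x_i$, advance the counter, and add to $x_i$ the number
$$\Delta_i^k=\theta\big[\mathbf{prox}_{\eta g_i}\big(x_i-\eta(A^\top\hat\alpha)_i-\eta k(A^\top\hat\beta)_i\big)-x_i\big].$$
3. In any order, add $\gamma A_{ji}\Delta^k_i\,\big(2-\lambda(k+1),\ \lambda\big)$ to each cell $j$ with $A_{ji}\ne0$.

An update costs one scalar proximal step, plus work proportional to the number of nonzeros in column $i$. The multiplier is defined by $s^{k+1}=s^k+\lambda\gamma(Ax^k-b)$ and is never stored explicitly.

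**Theorem 4.** Suppose (4) has a primal-dual solution and $\eta,\gamma$ are admissible. Suppose that each cell read at step $k$ misses only additions from the last $\tau$ steps. If $\theta(1+\nu)\le1/8$, then $(x^k,s^k)$ converges almost surely to a primal-dual solution. In particular, it suffices that
$$\theta\le\frac1{8(1+2\tau/\sqrt m)}.$$

The proof is in Appendix E.

**Remark.** Without delays, Algorithm 1 is a randomized linearized augmented Lagrangian method of the kind studied in [4, 9]. Storing a moving vector as a combination of two sparsely updated vectors is a device from accelerated coordinate descent [3, 8]. Here it ensures that each late addition also corrects the multiplier.

## 6. Conclusions

For primal-dual coordinate updates, the choice of maintained quantity affects convergence as well as cost. With $Ax$ shared without a lock, the worst-case safe relaxation on linear systems is inversely proportional to the condition number, even at delay one. For separable problems with linear constraints, maintaining the multiplier implicitly removes this dependence. Our convergence results assume exact arithmetic and Assumption 1; reads that depend on the selected coordinate are not covered.

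## Appendix A. Normalization

In (2), replace $x$ by $(x-x^*)/\sqrt\eta$, $s$ by $s/\sqrt\gamma$, and $A$ by $aA$, where $a=\sqrt{\eta\gamma}$. Then $z^*=0$, and step $k$ adds $\theta r_l$ to coordinate $l=i_k$, where
$$r=(R,D)=\big(-A^\top(\hat s+2\hat y),\ \hat y\big).\tag{5}$$
We write $\lambda=\theta/N$.

We use the following consequence of the strong law for bounded martingale differences. If a sequence has uniformly bounded increments whose conditional means are at least $c$, then its lower growth rate is at least $c$ almost surely. The correction of a test function in Appendix B and the averaging in Appendix C are standard techniques; see [7].

## Appendix B. Proof of Theorem 1

After normalization, $A=aP+\sigma\Pi$ with $a\le1$ and $\sigma=a\varepsilon$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, and $m$ is large.

The diagonal entries of $A$ all equal some $\alpha\in[a/m,2a/m]$. Put $\beta=\lambda\alpha$. The hypothesis on $\varepsilon$ gives
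$$\sigma\le\beta/m,\qquad\beta\le a/m^2.$$

**A corrected state.** Let $w=x^k-x^{k-1}$, so that $\hat y=Ax-\alpha w$. Define
$$\rho(z)=(-A(s+2Ax),\,Ax),\qquad Tw=(2Aw,-w),\qquad\xi=z+\beta Tw.$$
Then
$$r=\rho(z)+\alpha Tw=\rho(\xi)+O(\|w\|/m).$$
Write $\Delta_l$ for the change in a quantity when coordinate $l$ is selected. The new value $w^+$ is the primal part of $\theta r_le_l$, and
$$\Delta_l\xi=\theta r_le_l+\beta T(w^+-w).$$
Let $\rho_x$ be the primal part of $\rho$, and let $\mathcal A=\operatorname{diag}(A,A)$. Since $N\beta=\theta\alpha$,
$$\sum_l\Delta_l\xi=\theta\big(\rho(z)+\beta TR\big)=\theta(\mu+\mathcal An),\qquad\mu:=\rho(\xi)+\beta T\rho_x(\xi),$$
for a vector $n$ with $\|n\|\le C\beta\|w\|$. Indeed, $\rho(z)-\rho(\xi)=\mathcal A\,O(\beta\|w\|)$, $R-\rho_x(\xi)=A\,O(\|w\|)$, and $TA=\mathcal AT$.

Write $\xi=(\tilde x,\tilde s)$, $X=\Pi\tilde x$ and $Y=\Pi\tilde s$. For a constant $c_0\in(0,1]$ chosen below, set
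$$S=\|X\|^2+\|Y\|^2,\qquad F=\|P\tilde x\|^2+\|P\tilde s\|^2,$$
$$\Psi(\xi)=S+\beta\langle X,Y\rangle+c_0\theta F,\qquad\Phi=\Psi-\frac{\|w\|^2}N,\qquad G=\theta\beta\sigma S+\theta^2a^2F+\|w\|^2.$$

**The mean increment.** The $\Pi$-part of $\mu$ is $(-\sigma Y,\ \sigma X+\beta\sigma Y)+O(\sigma^2\sqrt S)$. Its $P$-part is $a(-P\tilde s,P\tilde x)+O(a^2\sqrt F)$. Therefore
$$\langle\nabla\Psi,\mu\rangle\ge\beta\sigma\big(S+\beta\langle X,Y\rangle\big)-C\sigma^2S-Cc_0\theta a^2F.$$
Since $\|\mathcal A\nabla\Psi\|\le C(\sigma\sqrt S+c_0\theta a\sqrt F)$, we also have
$$|\langle\nabla\Psi,\mathcal An\rangle|\le C\big(\sigma^2S+c_0\theta a^2F+\beta^2\|w\|^2\big).$$
The form $\Psi$ is positive definite and $\Psi(e_l)\ge1-1/m$, so
$$\sum_l\Psi(\Delta_l\xi)\ge\tfrac14\theta^2\|r\|^2-CN\beta^2\|w\|^2.$$
The term $-\|w\|^2/N$ contributes $\|w\|^2-\theta^2\|R\|^2/N$ to $\sum_l\Delta_l\Phi$. Finally, $\|r\|^2\ge a^2F/18-C\|w\|^2/m^2$. Adding these estimates gives
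$$\sum_l\Delta_l\Phi\ge\Big(\frac34-\frac Cm\Big)\theta\beta\sigma S+\Big(\frac1{144}-Cc_0\Big)\theta^2a^2F+\Big(1-\frac C{m^2}\Big)\|w\|^2.$$
Fix a small absolute $c_0$. For large $m$ we obtain
$$\sum_l\Delta_l\Phi\ge cG.\tag{6}$$

**The fluctuation.** Assume $\|w\|^2\le\Psi$, which holds at $k=0$. Then $\Phi\ge\Psi/2$ and $G\le CΨ$. A vector in the range of $P$ has equal entries, so
$$\max_l\theta^2r_l^2\le C\Big(\frac{\theta^2a^2F}m+\theta^2\sigma^2S+\frac{\|w\|^2}{m^2}\Big)\le\frac{CG}m.\tag{7}$$
Now expand
$$\Delta_l\Phi=\theta r_l\,\partial_l\Psi+\beta\langle\nabla\Psi,T(w^+-w)\rangle+\Psi(\Delta_l\xi)+\frac{\|w\|^2-\|w^+\|^2}N.$$
By (7) and $\|\nabla\Psi\|^2\le C\Psi$, each of the last three terms is $O(\sqrt{\Psi G}/m)$. Applying (7) to the first term as well,
$$\sum_l(\Delta_l\Phi)^2\le C\Psi G/m.\tag{8}$$
For large $m$, this gives $|\Delta_l\Phi|\le\Phi/2$. Hence the new value of $\Psi$ is at least $\Psi/4$, while $\|w^+\|^2\le C\Psi/m$ by (7). So the assumption $\|w\|^2\le\Psi$ holds at every step.

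**Conclusion.** Use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. By (6) and (8), for large $m$,
$$\mathbb E[\log\Phi^{k+1}-\log\Phi^k\mid\mathcal F_k]\ge\frac{cG}{N\Phi}\ge\frac{c}{2N}\min\{\theta\beta\sigma,\theta^2a^2\}>0.$$
The increments of $\log\Phi$ are bounded, so $\Phi^k$ grows exponentially almost surely. Finally, $\Phi\le2\|\xi\|^2$ and $\|\xi-z\|\le3\beta\|w\|\le\|\xi\|/2$. Thus $\|z^k\|$ also grows exponentially. ∎

## Appendix C. Proof of Theorem 2

Here $A$ denotes the given matrix, so (5) holds with $aA$ in its place, and $a\to0$. Let
$$Jz=(-A^\top s,Ax),\qquad X=v^\top x,\qquad Y=u^\top s,$$
$$\Psi=X^2+Y^2+\delta\|z\|^2,\qquad W=\log\Psi,$$
where $\delta\in(0,1]$ will be fixed before $a$. Both $X^2+Y^2$ and $\|z\|$ are constant along the flow $e^{tJ}$.

**One step.** Let $e^k=\hat y^k-aAx^k$. For small $a$, every step satisfies
$$\|z^{k+1}-z^k\|\le(\|A\|+1)\,a\|z^k\|.$$
Indeed, if this holds before step $k$, then $e^k=O(a^2\|z^k\|)$, and
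$$r^k=aJz^k+(-2a^2A^\top Ax^k,\ e^k)+O(a^3\|z^k\|),$$
which gives the bound at step $k$.

By Definition 2, for $k\ge\tau$,
$$\mathbb E[e^k\mid\mathcal F_{k-\tau}]=\lambda a^2(L\circ A)A^\top s^{k-\tau}+O(a^3\|z^{k-\tau}\|).$$
Expand $W$ to second order, use $\langle\nabla W,Jz\rangle=0$, and replace $z^k$ by $z^{k-\tau}$ in the terms of order $a^2$. This yields
$$\mathbb E[W(z^{k+1})-W(z^k)\mid\mathcal F_{k-\tau}]=\lambda a^2\,\Gamma(z^{k-\tau})+O(a^3),\tag{9}$$
where
$$\Gamma(z)=\lambda\langle\nabla_sW,(L\circ A)A^\top s\rangle-2\langle\nabla_xW,A^\top Ax\rangle+\frac\theta2\sum_l(Jz)_l^2\,\partial_l^2W.$$
The function $\Gamma$ is smooth away from 0 and homogeneous of degree 0.

**The average of $\Gamma$.** Let $\|z\|=1$ and $q=X^2+Y^2$, so that $\Psi=q+\delta$. In this step the constants do not depend on $\delta$.

Along $e^{tJ}z$, the pair $(X,Y)$ rotates with frequency $\sigma$. The other components have the other singular values as frequencies. Hence the first two terms of $\Gamma$ have time average
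$$\frac{g_0\,q+O(\delta)}\Psi,\qquad g_0=\sigma\big(\lambda\,u^\top(L\circ A)v-2\sigma\big),$$
and $g_0>0$ by condition 3.

For the third term,
$$\Psi^2\,\partial^2_{x_i}W=2v_i^2(\delta+Y^2-X^2)+O(\delta\sqrt q+\delta^2).$$
The function $Y^2-X^2$ has the single frequency $2\sigma$. Also, $(A^\top s)_i$ is $\sigma v_iY$ plus terms of higher frequency. By condition 1, only the square of $\sigma v_iY$ contributes the frequency $2\sigma$ to $(A^\top s)_i^2$. So $(A^\top s)_i^2(Y^2-X^2)$ has average $\sigma^2v_i^2q^2/4\ge0$. The dual coordinates are handled in the same way, with $u_j$ for $v_i$ and with $X,Y$ exchanged.

By condition 2 and invertibility,
$$\sum_iv_i^2(A^\top s)_i^2+\sum_ju_j^2(Ax)_j^2\ge c_1>0.$$
Thus the time average $\bar\Gamma$ satisfies
$$\Psi^2\,\bar\Gamma\ge g_0q^2+\delta\big(\theta c_1-C\sqrt q-C\delta\big).$$
For small $\delta$, the right side is positive for all $q\in[0,1]$. Indeed, the bracket is positive when $C\sqrt q\le\theta c_1/2$, and $g_0q^2$ dominates otherwise. Fix such a $\delta$. Then $\bar\Gamma\ge3c_2$ on the unit sphere, for some $c_2>0$.

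The function $t\mapsto\Gamma(e^{tJ}z)$ is a trigonometric polynomial with fixed frequencies and uniformly bounded coefficients. Hence there is $T>0$ such that
$$\int_0^T\Gamma(e^{tJ}z)\,dt\ge2c_2T\quad\text{for all }z\ne0.\tag{10}$$

**Blocks of steps.** Let $n=\lceil T/(\lambda a)\rceil$. Over $n$ steps, $\|z\|$ changes by at most a constant factor. Each step equals multiplication by $e^{\lambda aJ}$, plus a term $O(a^2\|z\|)$, plus a martingale difference of size $O(a\|z\|)$. Therefore
$$\mathbb E\big[\|z^{k+j}-e^{j\lambda aJ}z^k\|^2\mid\mathcal F_k\big]=O(a\|z^k\|^2),\qquad 0\le j\le n.$$
Sum (9) and compare with the Riemann sum for (10). For small $a$,
$$\mathbb E[W(z^{k+\tau+n})-W(z^{k+\tau})\mid\mathcal F_k]\ge2c_2Ta-O(a^{3/2})\ge c_2Ta.$$
Take $k=0,n,2n,\dots$, with $a$ so small that $n\ge\tau$. These block increments are bounded. Applying the strong law to the even and odd blocks separately gives $\liminf_k W(z^k)/k>0$ almost surely. Since $\Psi\le2\|z\|^2$, the theorem follows. ∎

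## Appendix D. Proof of Theorem 3

Fix $n\ge\tau$, and write $\|U\|_*^2=\sum_{k=0}^{n-1}\mathbb E\|U^k\|^2$ for a random sequence $U$.

**Lemma 1.** For $0\le d<n$, let $R^d$ be $\mathcal F_d$-measurable. Let $\Delta^d=\theta R^d_ie_i$ if $i_d$ is the primal index $i$, and let $\Delta^d=0$ in all other cases and for all other $d$. For arbitrary random $c^k_{jd}\in[0,1]$, put
$$E^k_j=\sum_{d=k-\tau}^{k-1}c^k_{jd}(A\Delta^d)_j.$$
Then
$$\Big(\sum_{k\in\mathbb Z}\mathbb E\|E^k\|^2\Big)^{1/2}\le\theta\nu\|A\|\,\|R\|_*.$$

*Proof.* For real $t_d$ and $c_d\in[0,1]$, we have $|\sum c_dt_d|\le\frac12\sum|t_d|+\frac12|\sum t_d|$. Hence
$$\|E^k\|\le\tfrac12\Big\|\sum_d|A\Delta^d|\Big\|+\tfrac12\Big\|\sum_dA\Delta^d\Big\|.$$
The conditional means of $|A\Delta^d|$ and $A\Delta^d$ are $\lambda|A||R^d|$ and $\lambda AR^d$. Each $d$ lies in $\tau$ windows, so the means contribute at most $\frac12\lambda\tau(\|\,|A|\,\|+\|A\|)\|R\|_*$.

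Both vectors have conditional second moment at most $\theta^2\|A\|^2\|R^d\|^2/N$. By orthogonality of martingale differences, the centered parts contribute at most $\theta\sqrt{\tau/N}\,\|A\|\,\|R\|_*$. ∎

The lemma also holds, with the same $\nu$, for the identity in place of $A$, and for the dual increments with $D$ in place of $R$.

**Two energy inequalities.** We use the normalization (5), so $\|A\|\le1$. Put
$$e=\hat y-Ax,\qquad e'=\hat s-s,\qquad q=s+2Ax,\qquad t=\theta\nu\le1,\qquad Z=\|R\|_*^2+\|D\|_*^2.$$
By Lemma 1 and (5),
$$\|e\|_*\le t\|A\|\,\|R\|_*,\quad\|e'\|_*\le t\|D\|_*,\quad Ax=D-e,\quad A^\top q=-R-A^\top(e'+2e).\tag{11}$$
Let $V_1=\|x\|^2+\|s\|^2$ and $V_2=\|x\|^2+\|q\|^2$. The first-order parts of their expected increments are $2\lambda$ times
$$\langle x,R\rangle+\langle s,D\rangle=-2\|Ax\|^2-\langle Ax,e'+4e\rangle+\langle q,e\rangle,$$
$$\langle x,R\rangle+\langle q,D+2AR\rangle=2\langle A^\top q,R\rangle-\langle Ax,e'+2e\rangle+\langle q,e\rangle,$$
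respectively. The second-order parts are at most $5\lambda\theta\|r\|^2$.

Let $Q=\sum_{k<n}\mathbb E\langle q^k,e^k\rangle$. Below, $C$ is absolute and $C_0$ is independent of $n$. Summing over $k$ and using (11),
$$2\|D\|_*^2\le C_0+Q+C(\theta+t)Z,\tag{12}$$
$$2\|R\|_*^2+\frac{\mathbb E\|q^n\|^2}{2\lambda}\le C_0+Q+C(\theta+t)Z.\tag{13}$$
It suffices to bound $Z$ independently of $n$. Then (11) and the invertibility of $A$ give $\sum_k\mathbb E\|z^k\|^2<\infty$.

**Case (a).** Since $\|A\|\,\|q\|\le K\|A^\top q\|$, (11) gives
$$Q\le Kt\,\|A^\top q\|_*\|R\|_*\le(2-\omega)\|R\|_*^2+CtZ.$$
Adding $\omega/4$ times (12) to (13) yields $\frac\omega2Z\le C_0+C(\theta+t)Z$. This bounds $Z$ if $c$ is small enough.

**Case (b).** Shift $\ell',\ell''$ so that $\min_i\ell''_i=0$. Their entries then lie in $\{0,\dots,\tau\}$. Put $\check x_i^k=x_i^{k-\ell''_i}$ and $\check y=A\check x$. Then
$$e_j^k=\big(A(\check x^k-x^k)\big)_j+\big(\check y_j^{k-\ell'_j}-\check y^k_j\big).$$
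Lemma 1 gives $\|\check x-x\|_*\le t\|R\|_*$, so $\|\check y\|_*^2\le CZ$. The first term contributes at most $\|A^\top q\|_*\|\check x-x\|_*\le CtZ$ to $Q$.

For the second term, shift the time index in each row. Up to initial terms independent of $n$, its contribution is
$$\mathbb E\sum_j\sum_{k=0}^{n-1}\big(q_j^{\min\{k+\ell'_j,\,n\}}-q_j^k\big)\check y^k_j\;-\;\mathbb E\sum_jq^n_j\sum_{k=n-\ell'_j}^{n-1}\check y^k_j.$$
Each difference of $q_j$ is a sum of increments of $(s+2Ax)_j$ from a window of length $\tau$. By Lemma 1, the first sum is at most $CtZ$. The second is bounded in absolute value by $\mathbb E\|q^n\|^2/(4\lambda)+\lambda\tau\|\check y\|_*^2$, and $\lambda\tau\le t$. Hence
$$Q\le C_0+CtZ+\frac{\mathbb E\|q^n\|^2}{4\lambda}.$$
Adding (12) and (13) gives $2Z\le C_0+C(\theta+t)Z$, which bounds $Z$ for small $c$. ∎

## Appendix E. Proof of Theorem 4

Rescale so that $\eta=\gamma=1$ and $\|A\|\le1$. Let $y^k=Ax^k-b$. The definition of $s^k$ gives
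$$s^k+2y^k=s^0+(2+\lambda k)y^0+\sum_{d<k}\big(2+\lambda(k-1-d)\big)A\Delta^d.$$
This is the value of $\alpha+k\beta$ once all earlier additions have arrived. So the vector read at step $k$ is $\hat q=s+2y+e$, where $e$ consists of missing terms with weights at most $2+\lambda\tau$. Since $\lambda\tau\le\theta\nu\le1/8$, Lemma 1 gives
$$\|e\|_*\le\tfrac{17}{64}\|R\|_*,\qquad\text{where }R=\bar x-x,\quad\bar x=\mathbf{prox}_g(x-A^\top\hat q).\tag{14}$$

Fix a primal-dual solution $(x^*,s^*)$, and let
$$G(x)=g(x)-g(x^*)+\langle s^*,Ax-b\rangle\ge0,\qquad U(x)=G(x)+\tfrac12\|x-x^*\|^2.$$
Strong convexity of the proximal subproblem gives
$$U(\bar x)\le\tfrac12\|x-x^*\|^2-\tfrac12\|R\|^2-\langle\hat q-s^*,y+AR\rangle.$$
Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and a superscript $+$ for the next iterate. Since $U$ is convex and separable,
$$\mathbb E_kU(x^+)-U(x)\le-\lambda\big[G(x)+\tfrac12\|R\|^2+\langle\hat q-s^*,y+AR\rangle\big].$$
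Let $w=s+y$, so that $w^+-w=\lambda y+A\Delta$ and $\hat q=w+y+e$. Then
$$\tfrac12\mathbb E_k\|w^+-s^*\|^2-\tfrac12\|w-s^*\|^2\le\lambda\langle w-s^*,y+AR\rangle+\lambda^2\|y\|^2+\lambda\theta\|R\|^2,$$
$$\tfrac12\mathbb E_k\|y^+\|^2-\tfrac12\|y\|^2\le\lambda\langle y,AR\rangle+\tfrac12\lambda\theta\|R\|^2.$$
Let $V=U(x)+\frac12\|w-s^*\|^2+\frac12\|y\|^2$. Add the last three inequalities, and use $\lambda\le\theta\le1/8$ together with
$$|\langle e,y+AR\rangle|\le\tfrac12\|y\|^2+\tfrac18\|R\|^2+\tfrac52\|e\|^2.$$
The result is
$$\mathbb E_kV^+\le V-\lambda\big[G(x)+\tfrac3{16}\|R\|^2+\tfrac38\|y\|^2-\tfrac52\|e\|^2\big].\tag{15}$$
Because $\frac52(\frac{17}{64})^2<\frac3{16}$, summing (15) and using (14) shows that
$$\sum_k\mathbb E\big[G(x^k)+\|R^k\|^2+\|y^k\|^2+\|e^k\|^2\big]<\infty.$$
In particular, these four quantities tend to zero almost surely.

We finish with the quasi-Fejér argument of [2]. By the Robbins–Siegmund theorem [12], a nonnegative adapted sequence with $\mathbb E_kV^{k+1}\le V^k+\epsilon_k$ converges almost surely if the $\epsilon_k\ge0$ are adapted and almost surely summable. Applied to (15), it shows that $\|(x^k,s^k)-(x^*,s^*)\|$ converges.

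Almost surely, this holds for all points of a countable dense set of solutions, and hence for all solutions. Thus $(x^k,s^k)$ is bounded. Each cluster point satisfies $Ax=b$ and $x=\mathbf{prox}_g(x-A^\top s)$, so it is a solution. The distance to such a cluster point converges, and its limit is zero. ∎
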